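# Variable-length codes for unifilar channels with feedback: the cost of rare state slips

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noiseless feedback, the transmitter of a unifilar channel can track the state, because the state update is deterministic. We ask how exact this determinism must be. We consider strongly connected unifilar channels with a strictly positive kernel, positive capacity $C$ and a known initial state. At each use the update fails with probability $\delta$, unobserved, and any state may result. We show that the least expected length of a code with $M$ messages and error probability $\epsilon$ is
$$(1+o(1))\Big[\frac{\log M}{C}+\Psi\Big(\log\frac1\epsilon,\ \log^+\frac\delta\epsilon\Big)\Big]$$
as $\epsilon,\delta\to0$ at any relative speed, uniformly in $M$. Here $\Psi$ is the value of a finite linear program. Capacity is continuous at $\delta=0$, but the reliability function can jump. For a given update map, it is continuous for all such kernels if and only if the map is a synchronizing automaton. If the transmitter can reset the state in one step, the largest factor that can be lost equals the rank of the automaton. All four positive channels simulated by Anastasopoulos and Wu lose reliability, and one loses half.

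## I. Introduction

Over a discrete memoryless channel (DMC) with noiseless feedback, the best error exponent of variable-length codes at rate $R$ is $C_1(1-R/C)$. Here $C$ is the capacity and $C_1$ is the largest divergence between two rows of the channel. This is Burnashev's theorem [1]. Yamamoto and Itoh [2] attained the exponent by following a communication stage with a confirmation stage, and Berlin et al. [3] gave a converse with the same two stages. The exponent can be lost when the channel is not known. Tchamkerten and Telatar [4] showed that no scheme attains it on both of two binary symmetric channels (BSCs) with crossover probabilities $p$ and $1-p$. Mahajan and Tatikonda [5] obtained lower bounds for finite compound channels by training before each stage.

For channels with memory, Como, Yüksel and Tatikonda [6] extended Burnashev's formula to ergodic Markov channels whose state is seen at both ends. Anastasopoulos and Wu treated unifilar channels, whose state is hidden from the receiver. They proved the upper bound $\tilde C_1(1-R/C)$, where $\tilde C_1$ is the value of a Markov decision process (MDP) on pairs of states [7]. They conjectured that an explicit scheme attains it when the state can be reset in one step [8]. For random states hidden from both ends, Heidari, Anastasopoulos and Pradhan [9] gave multi-letter upper bounds.

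The scheme of [8] relies on a transmitter that computes the state without error for the whole transmission. This paper asks what remains if the state occasionally slips away from its computed value. On a positive DMC, a small change of the channel changes the exponent only slightly. Here the situation is different. A slip costs an error event only a fixed factor $\delta$, and it may make the entire "reject" signal resemble the "accept" signal.

For strongly connected channels with a positive kernel, positive capacity and a known initial state, and for slips that can lead to every state, we obtain the following.

- Theorem 1 gives the least expected length to first order, for all message sizes and all small $\epsilon$ and $\delta$. Slips are free to first order when $\delta\le\epsilon$. For larger $\delta$ a linear program gives their cost.
- As $\delta\downarrow0$, the reliability function tends to a line $C_1^{\rm s}(1-R/C)$, which can lie strictly below the reliability function at $\delta=0$ (Corollary 1).
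- The jump is governed by the rank $r$ of the update map, which is the least number of states left possible by a known input–output word. There is no jump if $r=1$. If $r\ge2$, some kernel has one. Under the reset property of [8], the worst ratio $C_1^{\rm s}/\tilde C_1$ is exactly $1/r$ (Theorem 2).

The closest earlier result is the two-BSC example of [4], and its mechanism reappears in the first example of Section V. In [4] the channel is unknown from the start and never changes. Here the channel law and the initial state are known, and the loss persists as the perturbation vanishes. Girardi et al. [10] observed that the fixed-length reliability of a memoryless channel is not robust to "almost i.i.d." perturbations. Their example corrupts the whole block with probability of order one over the block length, whereas our perturbation is a small time-invariant change of a one-step kernel.

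Section II gives the model and the linear program. Section III describes a transmission scheme, and Section IV analyzes it and states the matching converse. Section V evaluates the channels of [8], and Section VI concludes. Most proofs are in the appendices.

## II. Channel model and preliminaries

Let $\mathcal X,\mathcal Y,\mathcal S$ be finite input, output and state alphabets, with $|\mathcal X|,|\mathcal Y|\ge2$ and $0\in\mathcal X$. Logarithms are natural unless bits are specified. A unifilar channel is given by a kernel $Q(y|x,s)$ and an update map $g(s,x,y)$. For a word $\omega=(\mathbf x,\mathbf y)$ of input–output pairs, $g_\omega(s)$ is the state reached from $s$ along $\omega$. The initial state $S_1=s_*$ is known at both ends. We assume throughout:

- **(A1)** $Q(y|x,s)\ge q>0$ for all $x,y,s$.
- **(A2)** For all $s,s'$ there is a word $\omega$ with $g_\omega(s)=s'$.
- **(A3)** The feedback capacity $C$ is positive.

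We use two facts from [11, Lemma 2, Theorem 3 and its proof]. First, from every known initial state, fixed-length feedback codes achieve every rate below $C$. Second,
$$\lim_{N\to\infty}\frac1N\max_s\max I(X^N\to Y^N\,|\,S_1=s)=C, \tag{1}$$
where the inner maximum is over causal input laws. The directed information in (1) bounds the information that $Y^N$ carries about any message.

**Slips.** The channel with slip probability $\delta\ge 0$ has the transition law
$$P(y,s'|x,s)=Q(y|x,s)\big[(1-\delta)\,1\{s'=g(s,x,y)\}+\delta J(s'|s,x,y)\big], \tag{2}$$
where $J$ is a fixed kernel with all entries at least $\kappa>0$. Thus i.i.d. Bernoulli$(\delta)$ variables $\Xi_t$, seen by neither end, mark the uses at which $J$ replaces $g$.

**Codes.** The message $W$ is uniform on $\{1,\dots,M\}$, with $M\ge2$. As in [8], the two ends share randomness $V$, independent of $W$. A code consists of encoders $X_t=e_t(W,Y^{t-1},V)$, a stopping time $T\ge1$ for $\mathcal F_t=\sigma(Y^t,V)$, and an $\mathcal F_T$-measurable decision $\hat W$.

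Let $T^*(M,\epsilon,\delta)$ be the infimum of $\mathbb E[T]$ over codes with $P_e=P(\hat W\ne W)\le\epsilon$. The reliability function $E_\delta(R)$ is the supremum of $\liminf(-\log P_e)/\mathbb E[T]$ over code sequences with $P_e\to0$ and $\liminf(\log M)/\mathbb E[T]\ge R$. We write
$$u=\log\frac1\epsilon,\qquad v=\log^+\frac\delta\epsilon=\max\Big\{0,\log\frac\delta\epsilon\Big\},\qquad n=\log M+u.$$
Note that $u-v=\min\{u,\log(1/\delta)\}$.

The *nominal state* $\bar S^w_t$ of message $w$ is computed from $s_*$ by applying $g$ to that message's inputs and the observed outputs. The true state equals $\bar S^W_t$ until the first slip.

**Pairs of states.** A triple $(x^0,x^1,y)$ moves a pair $(s^0,s^1)$ to $(g(s^0,x^0,y),g(s^1,x^1,y))$. Let $\mathcal A$ be the set of pairs reachable from $(s_*,s_*)$. It contains the diagonal and every pair $(\bar S^w_t,\bar S^{w'}_t)$.

The MDP of [7], [8] has action $(x^0,x^1)$, output $y\sim Q(\cdot|x^0,s^0)$ and reward $D(Q(\cdot|x^0,s^0)\|Q(\cdot|x^1,s^1))$. We write $\tilde C_1$ for its optimal average reward on $\mathcal A$. This agrees with the constant of [8] whenever $\mathcal A=\mathcal S^2$, as in all the examples there.

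For an output word $\mathbf y$, let $\mathcal R(\mathbf y)$ be the set of states $g_{(\mathbf x,\mathbf y)}(s_*)$ as $\mathbf x$ varies.

**Lemma 1.** (a) The pair $(s_*,s_*)$ is reachable from every pair in $\mathcal A$.

(b) For every $\mathbf y$ there are a nonempty output word $\mathbf y'$ and input words $\mathbf x^s$ such that $g_{(\mathbf x^s,\mathbf y')}(s)$ is the same state for all $s\in\mathcal R(\mathbf y)$.

*Proof:* See Appendix A.

Call $s$ and $s'$ *equivalent* if $Q(\cdot|x,g_\omega(s))=Q(\cdot|x,g_\omega(s'))$ for all $x$ and $\omega$. Without slips, equivalent states give the same input–output law and remain equivalent. *Training* of length $\ell$ means the following. The transmitter sends $\ell$ i.i.d. uniform inputs drawn from $V$. Both ends find a maximum-likelihood starting state and propagate it by $g$, obtaining an estimate $\hat s$ of the final state.

**Lemma 2.** Without slips, and from any starting state, the probability that the final state is not equivalent to $\hat s$ tends to zero as $\ell\to\infty$.

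*Proof:* See Appendix B.

**The linear program.** We enlarge the pair MDP so that it follows every state in which the alternative hypothesis might be. A *configuration* is $z=(s,f)$, with $s\in\mathcal S$ and $f:\mathcal S\to\mathcal S$. We call $f(i)$ *track* $i$. Under the action $a=(x^0,x^1)$, an output $y\sim Q(\cdot|x^0,s)$ is drawn and $z$ moves to
$$\phi(z,a,y)=\big(g(s,x^0,y),\ g(f(\cdot),x^1,y)\big).$$
Let $P(z'|z,a)$ be the resulting kernel. Track $i$ earns the reward
$$d_i(z,a)=D\big(Q(\cdot|x^0,s)\,\|\,Q(\cdot|x^1,f(i))\big).$$
All tracks receive the same input $x^1$, since the transmitter does not know which one is real.

Fix a minimal nonempty set $\mathcal Z$ of configurations that is closed under $\phi$ and reachable from $z_*=(s_*,\mathrm{id})$. By minimality, its elements are reachable from one another. A *flow* is a function $\mu\ge0$ on $\mathcal Z\times\mathcal X^2$ such that
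$$\sum_a\mu(z',a)=\sum_{z,a}\mu(z,a)P(z'|z,a)\quad\text{for all }z'\in\mathcal Z.$$
Write $|\mu|=\sum\mu(z,a)$ and $\mu(d)=\sum\mu(z,a)d(z,a)$. For $0\le v\le u$ define
$$\Psi(u,v)=\min\big\{|\mu|:\ \mu\text{ is a flow},\ \ \mu(d_{s_*})\ge u,\ \ \mu(d_i)\ge v\text{ for all }i\ne s_*\big\}, \tag{3}$$
and set
$$C_1^{\rm s}=\frac1{\Psi(1,1)}=\max_{|\mu|=1}\min_i\mu(d_i).$$
Track $s_*$ represents the absence of a slip and needs evidence $u$. The other tracks need less, because they already carry a factor $\delta$. Flows are the occupation measures used in [6]. The max–min form goes back to Chernoff's work on composite sequential tests [12].

**Lemma 3.** (a) The map $(s,f)\mapsto(s,f(s_*))$ takes $\mathcal Z$ onto $\mathcal A$, and $\Psi(u,0)=u/\tilde C_1$.

(b) The stationary flow $\nu_0$ of uniformly random actions, with $|\nu_0|=1$, is strictly positive and has $\nu_0(d_i)>0$ for every $i$. Hence $C_1^{\rm s}>0$, and
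$$\frac u{\tilde C_1}\le\Psi(u,v)\le\frac u{C_1^{\rm s}}\le\Psi(u,v)+\frac{u-v}{C_1^{\rm s}}. \tag{4}$$

(c) There is a finite list of pairs $(\lambda,h)$, with $\lambda\in[0,\infty)^{\mathcal S}$ and $h:\mathcal Z\to\mathbb R$, each satisfying
$$\sum_i\lambda_id_i(z,a)+\sum_{z'}P(z'|z,a)h(z')-h(z)\le1\quad\text{for all }z,a. \tag{5}$$
For every $(u,v)$, some pair on the list has $\Psi(u,v)=\lambda_{s_*}u+\sum_{i\ne s_*}\lambda_iv$.

*Proof:* See Appendix C.

## III. Transmission scheme

The scheme repeats two-stage rounds, as in [2], and uses training, as in [5]. It does not depend on $J$. Fix $\eta\in(0,1/20)$. We take an integer $\ell$ large and then $N\ge\ell/\eta$ large. Both depend only on $\eta$, $Q$ and $g$.

### A. First stage

For each state, fix a feedback code for the slip-free channel started in that state. It has length $N$, size $m=\lceil e^{(1-\eta)NC}\rceil$ and maximal error probability at most $\eta$. To send a symbol from $\{1,\dots,m\}$, train for $\ell$ uses and then apply the code of $\hat s$.

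The message is sent as a word of
$$k_1=\Big\lceil\frac{\log M}{(1-9\eta)\log m}\Big\rceil+\lceil\eta^{-3}\rceil$$
such symbols, taken from an outer code of minimum distance greater than $8\eta k_1$. Once $m^\eta\ge2$, Gilbert's bound provides at least $m^{k_1}/(2^{k_1}m^{8\eta k_1})\ge M$ codewords. The nearest codeword gives a tentative decision, which the transmitter also knows. Let $H_0$ mean that it is correct and $H_1$ that it is wrong.

### B. Second stage

The second stage is designed for a *target* $(u,v')$, where $v'$ is $u$ or $v$. Let $\mu$ attain $\Psi(u,v')$, and put
$$\nu=(1-\eta)\frac\mu{|\mu|}+\eta\nu_0,\qquad \pi(a|z)=\frac{\nu(z,a)}{\sum_{a'}\nu(z,a')},\qquad \alpha_i=(1-\eta)N\nu(d_i),\qquad \beta=\min_i\alpha_i.$$
Fix a word $\omega_*$ of triples $(x^0,x^1,y)$ that leads from $z_*$ to a configuration $z_0\in\mathcal Z$.

A *test block* starts from a pair $(s^0,s^1)\in\mathcal A$ known at both ends. At each use, both ends know an action $(x^0,x^1)$, the transmitter sends $x^j$ under $H_j$, and the pair is updated. The block has three parts.

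1. *Preamble.* Actions are i.i.d. uniform. The preamble ends when the pair has been at $(s_*,s_*)$ and the triples since then spell $\omega_*$. If this does not happen within $\ell$ uses, the block fails and the body is skipped.
2. *Body.* For $N$ uses, starting from $z_0$, actions are drawn from $\pi$ and the configuration $(s_t,f_t)$ is updated by $\phi$. The block *passes* if
$$\Lambda_i:=\sum_t\log\frac{Q(Y_t|x^0_t,s_t)}{Q(Y_t|x^1_t,f_t(i))}\ge\alpha_i\quad\text{for every }i\in\mathcal S.$$
3. *Padding.* The action $(0,0)$ fills the block to length $\ell+N$.

The stage contains $k=\lceil\Psi(u,v')/((1-10\eta)N)\rceil$ test blocks. If at least $(1-5\eta)k$ of them pass, the receiver accepts the tentative decision and stops. Otherwise a new round begins.

A *cautious round* uses the target $(u,u)$. Each of its test blocks is preceded by $\ell$ uses of training and starts from the pair $(\hat s,\hat s)$.

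### C. Alternative second stage

When $\delta$ is very small, the nominal state is more reliable than a trained estimate. A *trusting round* exploits this.

After the first stage, $\ell$ uses are reserved for merging the nominal states. They all lie in $\mathcal R(\mathbf y)$, where $\mathbf y$ is the output so far. Fix words as in Lemma 1(b) for each of the finitely many such sets. The transmitter sends $\mathbf x^s$, where $s$ is its nominal state. If the output is $\mathbf y'$, all messages now share one nominal state, known to the receiver, and the remaining reserved uses carry zeros. Otherwise the attempt is repeated with the new set. If no attempt succeeds within $\ell$ uses, the round is abandoned.

The test blocks then use the target $(u,v)$, with no training. The first starts with both coordinates equal to the common nominal state. Each later block starts from the pair at which the previous block ended.

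The complete scheme is as follows. If $u-v\le\sqrt n$, all rounds are cautious. Otherwise the first round is trusting and all later rounds are cautious.

## IV. Error analysis

We begin with a single test block.

**Lemma 4.** For $\ell$ and then $N$ large enough, every target has $\eta\beta\ge\log4$, and a test block without slips has the following properties.

(a) Under $H_0$, if the starting state is equivalent to $s^0$, the block passes with probability at least $1-2\eta$.

(b) Under $H_1$, from any starting state, it passes with probability at most $e^{-\beta}$. If the starting state is $s^1$, it passes with probability at most $e^{-\alpha_{s_*}}$.

*Proof:* See Appendix D.

The first bound in (b) holds even if training has failed. Training therefore only needs to succeed with probability close to one, and its length can stay bounded.

In the next two lemmas, $c$ depends only on $Q$ and $g$. Each holds for every $M\ge2$ once $\epsilon$ and $\delta$ are below a threshold depending on $\eta,Q,g$ and, in Lemma 6, on $\kappa$.

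**Lemma 5.** The scheme of Section III has $P_e\le\epsilon$ and
$$\mathbb E[T]\le\frac{\log M}C+\Psi(u,v)+c\eta n.$$
This remains true if, at a slip, both the output and the next state are drawn from an arbitrary kernel.

*Proof:* See Appendix E.

**Lemma 6.** Every code for the channel (2) with $P_e\le\epsilon$ has
$$\mathbb E[T]\ge\frac{\log M}C+\Psi(u,v)-c\eta n.$$

*Proof:* See Appendix F.

These bounds give the main result.

**Theorem 1.** Assume (A1)–(A3) and $J\ge\kappa>0$. For every $\gamma>0$ there is $\delta_0>0$ such that, for all $M\ge2$, $0<\epsilon\le\delta_0$ and $0\le\delta\le\delta_0$,
$$1-\gamma\ \le\ \frac{T^*(M,\epsilon,\delta)}{\dfrac{\log M}C+\Psi\Big(\log\dfrac1\epsilon,\ \log^+\dfrac\delta\epsilon\Big)}\ \le\ 1+\gamma.$$

*Proof:* By (4), the denominator is at least $n/\max\{C,\tilde C_1\}$. Apply Lemmas 5 and 6 with $\eta$ small. ∎

In particular, the first-order answer depends neither on the positive kernel $J$ nor on the choice of $\mathcal Z$.

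**Corollary 1.** Under the same assumptions, for $0\le R<C$,
$$E_0(R)=\tilde C_1\Big(1-\frac RC\Big),\qquad \lim_{\delta\downarrow0}E_\delta(R)=C_1^{\rm s}\Big(1-\frac RC\Big).$$
The variable-length feedback capacity of (2) tends to $C$. Moreover, along any sequence of kernels $P(y,s'|x,s)$ on the same alphabets that converges to the unifilar kernel, the limit inferior of the reliability function is at least $C_1^{\rm s}(1-R/C)$.

*Proof:* If $\delta=0$, then $\Psi(u,v)=u/\tilde C_1$. If $\delta>0$ is fixed, then $u-v$ is bounded, so $\Psi(u,v)=u/C_1^{\rm s}+O(1)$ by (4). For $0<\delta\le\delta_0$ and small $\gamma$, Theorem 1 then gives
$$C_1^{\rm s}\Big(\frac1{1+\gamma}-\frac RC\Big)\le E_\delta(R)\le C_1^{\rm s}\Big(\frac1{1-\gamma}-\frac RC\Big).$$
For $\delta=0$ the same bounds hold with $\tilde C_1$. Theorem 1 also places the capacity between $C/(1+\gamma)$ and $C/(1-\gamma)$. Let $\gamma\to0$.

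Finally, a kernel close enough to the unifilar one dominates $1-\delta$ times that kernel entrywise. The last sentence of Lemma 5 therefore applies to it. ∎

It remains to decide when the two lines differ. The *rank* of $g$ is
$$r=\min_\omega|g_\omega(\mathcal S)|,$$
and $g$ is *synchronizing* if $r=1$. The *reset property* of [8] asks for maps $X^*$ and $g'$ with $g(s,X^*(s),y)=g'(y)$ for all $s,y$. A reset input may depend on the state, while a synchronizing word may not. For example, $g=s\oplus x\oplus y$ has the reset property and rank two.

**Theorem 2.** Let $g$ satisfy (A2), and let $Q$ range over kernels satisfying (A1) and (A3).

(a) If $r=1$, then $\Psi(u,v)=u/\tilde C_1$ for every $Q$. In particular $C_1^{\rm s}=\tilde C_1$.

(b) If $r\ge2$, then $C_1^{\rm s}<\tilde C_1$ for some $Q$.

(c) If $g$ has the reset property, then $r\le|\mathcal X|$. For every $Q$, the constant $C_1^{\rm s}$ is the optimal average reward of the MDP on $\mathcal Z$ with the single reward
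$$\bar d(z,a)=\frac1r\sum_{s'\in f(\mathcal S)}D\big(Q(\cdot|x^0,s)\,\|\,Q(\cdot|x^1,s')\big). \tag{6}$$
Furthermore, $\min_Q C_1^{\rm s}/\tilde C_1=1/r$.

*Proof:* See Appendix G.

Thus a binary-input channel with the reset property keeps at least half of its exponent. Without that property there is no such bound, even with binary alphabets. Take $g=s\oplus y$ and, for $b\ge2$,
$$Q(0|0,0)=\tfrac12,\qquad Q(0|1,0)=e^{-b^2},\qquad Q(0|0,1)=Q(0|1,1)=e^{-b}.$$
Here $\mathcal A$ is the diagonal. The constant action $(0,1)$ spends at least half of the time in state $0$, so $\tilde C_1\ge(b^2/2-\log2)/2$. The track other than $s_*$ is always in state $s\oplus1$, and all its rewards are at most $b$. Hence $C_1^{\rm s}/\tilde C_1\to0$ as $b\to\infty$.

## V. Numerical results

The channels simulated in [8] have binary alphabets and $g=s\oplus x\oplus y$.

First let $Y_t=S_t\oplus U_t$, where the $U_t$ are i.i.d. Bernoulli$(p)$ and $0<p<1/2$. This is the symmetric channel $C(1-p,p)$ of [8]. Without slips,
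$$Y_{t+1}\oplus Y_t=(X_t\oplus S_t)\oplus U_{t+1},$$
so it is a BSC with input $X_t\oplus S_t$. Its capacity $C$ is that of the BSC, and $\tilde C_1=(1-2p)\log\frac{1-p}p$.

The two tracks are always in opposite states. At each use one earns $\tilde C_1$ and the other earns nothing, and the action decides which one earns next. Hence $\Psi(u,v)=(u+v)/\tilde C_1$, and Theorem 1 reads
$$T^*(M,\epsilon,\delta)=(1+o(1))\left[\frac{\log M}C+\frac{\log(1/\epsilon)+\log^+(\delta/\epsilon)}{\tilde C_1}\right].$$
The exponent halves in the limit $\delta\downarrow0$.

For a general kernel with this $g$ we have $f(\mathcal S)=\mathcal S$. The reward (6) then depends only on $s$ and the action, so $C_1^{\rm s}$ is the value of a two-state MDP. It is found by maximizing (6) over $x^1$ and comparing the four maps $s\mapsto x^0$.

Table I gives the results for the four positive channels of [8]. The map $x^0=s$ is optimal in the first two rows, and $x^0=1$ in the last two. In terms of the binary divergence $d(\cdot\|\cdot)$ in bits,
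$$D_1=d(0.1\|0.9)\approx2.536,\qquad D_2=d(0.5\|0.9)\approx0.737,\qquad D_3=d(0.1\|0.5)\approx0.531.$$

**Table I.** Zero-rate exponents in bits. The values of $\tilde C_1$ are from [7, Table II].

| Channel | $Q(0\mid x,s)$ at $(x,s)=00,10,01,11$ | $\tilde C_1$ | $C_1^{\rm s}$ |
|---|---|---|---|
| $C(0.5,0.1)$ | 0.9, 0.5, 0.5, 0.1 | 1.64 | $(D_1+D_3)/2\approx1.53$ |
| $C(0.9,0.1)$ | 0.9, 0.9, 0.1, 0.1 | 2.54 | $D_1/2\approx1.27$ |
| $D(0.5,0.1,0.1,0.1)$ | 0.9, 0.5, 0.9, 0.1 | 2.30 | $(5D_1+D_2)/6\approx2.24$ |
| $D(0.9,0.1,0.1,0.1)$ | 0.9, 0.9, 0.9, 0.1 | 2.54 | $0.95\,D_1\approx2.41$ |

The second and fourth channels have the same zero-rate exponent without slips. Under vanishingly rare slips, one loses 50% and the other 5%.

## VI. Conclusions

For positive, strongly connected unifilar channels, we have found the first-order cost of rare unobserved slips with full support. A small slip probability barely affects capacity. Its effect on reliability depends on the ratio of the slip probability to the target error probability, and it is absent for all kernels exactly when the update map is synchronizing.

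The case $\delta=0$ shows that the line $\tilde C_1(1-R/C)$ is achievable, by a scheme different from the one in [8]. We have not analyzed that scheme. We have also not determined $E_\delta$ exactly at a fixed $\delta>0$, and kernels with zeros, such as the trapdoor channel, are outside our assumptions.

## Appendix A: Proof of Lemma 1

Call two states *incompatible* if no word of triples takes them to the diagonal. Incompatible states are distinct. They remain incompatible when moved along a common output word with arbitrary separate inputs. We use a largest pairwise incompatible set, a device familiar from work on the road coloring problem [13].

Let $B$ be such a set. By (A2), after moving all of $B$ along a suitable word, we may assume $s_*\in B$. Suppose that $(s,s')\in\mathcal A$ is incompatible. Then $s,s'\in\mathcal R(\mathbf y)$ for some $\mathbf y$. Move the states of $B\setminus\{s_*\}$ along $\mathbf y$ with any inputs, and adjoin $s$ and $s'$. Since both descend from $s_*$, the result consists of $|B|+1$ pairwise incompatible states. This is a contradiction.

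Every pair in $\mathcal A$ can therefore reach the diagonal, and then $(s_*,s_*)$ by (A2). This proves (a).

For (b), merge two states of $\mathcal R(\mathbf y)$ along some output word $\mathbf y''$, moving the others with arbitrary inputs. The resulting smaller set lies in $\mathcal R(\mathbf y\mathbf y'')$, so all its pairs are in $\mathcal A$. Repeat until one state remains. Append a common letter if the word is empty. ∎

## Appendix B: Proof of Lemma 2

This is a controlled version of asymptotic synchronization for unifilar sources [14]. By (A1) and finiteness, there are $j$ and $\rho<1$ with the following property. Under uniform inputs, the laws of $(X^j,Y^j)$ from any two inequivalent states have Bhattacharyya coefficient at most $\rho$.

Let $s$ be the true starting state, and let $\Theta_t$ be the likelihood ratio of another starting state $s'$ to $s$ after $t$ uses. Let $F_t$ be the event that the two propagated states are inequivalent. These events decrease with $t$, and $\sqrt{\Theta_t}$ is a supermartingale. Conditioning every $j$ uses gives
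$$\mathbb E\big[\sqrt{\Theta_\ell}\,1_{F_\ell}\big]\le\rho^{\lfloor\ell/j\rfloor}.$$
Training fails only if $F_\ell$ occurs and $\Theta_\ell\ge1$ for some $s'$. This has probability at most $|\mathcal S|\rho^{\lfloor\ell/j\rfloor}$. ∎

## Appendix C: Proof of Lemma 3

(a) The projection commutes with the updates. Its image is thus a nonempty closed subset of $\mathcal A$, and equals $\mathcal A$ by Lemma 1(a). The projection also preserves the output law and the reward $d_{s_*}$. The two MDPs therefore have the same optimal average reward. For a finite communicating MDP, this is the largest reward of a flow of mass one [15, Chs. 8–9]. So $\tilde C_1=\max_{|\mu|=1}\mu(d_{s_*})$, which gives the claim.

(b) Uniform actions make the chain on $\mathcal Z$ irreducible, so $\nu_0>0$. Suppose $\nu_0(d_i)=0$. Then $d_i$ vanishes on $\mathcal Z\times\mathcal X^2$. Start from any $(s,f)\in\mathcal Z$, let $x^0_t$ follow any feedback strategy, and set $x^1_t=0$. The probability of an output word is
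$$\prod_tQ(y_t|x^0_t,s_t)=\prod_tQ(y_t|0,f_t(i)).$$
The right side does not depend on the strategy. This forces $C=0$, contrary to (A3).

Multiples of $\nu_0$ are therefore feasible in (3). The first two inequalities of (4) follow from monotonicity and homogeneity. For the third, the sum of flows feasible for $(u,v)$ and for $(u-v,u-v)$ is feasible for $(u,u)$.

(c) The dual of (3) maximizes $\lambda_{s_*}u+\sum_{i\ne s_*}\lambda_iv$ subject to $\lambda\ge0$ and (5). Its feasible polyhedron does not depend on $(u,v)$. Choose one point from each of its finitely many nonempty faces, and apply strong duality. ∎

## Appendix D: Proof of Lemma 4

Since $\nu(d_i)\ge\eta\nu_0(d_i)>0$, we have $\eta\beta\ge\log4$ for large $N$, whatever the target.

(a) In the preamble, every triple has conditional probability at least $q/|\mathcal X|^2$. By Lemma 1(a), from any pair in $\mathcal A$ some word of bounded length leads to $(s_*,s_*)$ and then spells $\omega_*$. For large $\ell$, the preamble therefore fails with probability at most $\eta$.

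The true state stays equivalent to $s^0$, which in the body is the first coordinate of the configuration. Hence the configuration is the Markov chain of the policy $\pi$, with stationary flow $\nu$.

We have $\pi\ge\eta\min\nu_0$. The chain is thus irreducible, and its mean hitting times are bounded uniformly over targets. Its Poisson equations then have uniformly bounded solutions. Consequently $\Lambda_i-N\nu(d_i)$ is a martingale with uniformly bounded increments plus a uniformly bounded term. By Chebyshev's inequality, for large $N$ the probability that some $\Lambda_i$ is below $(1-\eta)N\nu(d_i)$ is at most $\eta$.

(b) Condition on the history up to the start of the body. Let $i$ be the true state just before the final word $\omega_*$ of the preamble. Under $H_1$, the true state is $f_t(i)$ throughout the body. Thus $\mathbb E[e^{\Lambda_i}]=1$, and the block passes with probability at most $e^{-\alpha_i}\le e^{-\beta}$.

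If the starting state is $s^1$, the true state follows the second coordinate of the pair. In that case $i=s_*$. ∎

## Appendix E: Proof of Lemma 5

Take $\ell$ so large that, without slips, training and merging each fail with probability at most $\eta$. For training this is Lemma 2. A merging attempt has bounded length and, by (A1), a success probability bounded away from zero.

Take $\delta$ with $(2\ell+N)\delta\le\min\{\eta,q^N\}$. Since $k\ge u/(N\tilde C_1)$, we may make $k$ as large as needed by taking $\epsilon$ small. Nothing below depends on what happens at a slip, which gives the last sentence of the lemma.

*Length of a round.* A round with target $(u,v')$ has length at most
$$L=(1+O(\eta))\Big(\frac{\log M}C+\Psi(u,v')\Big)+O_\eta(1). \tag{7}$$
By (4), $L=O(n)$, with a constant depending only on $Q$ and $g$ once $\epsilon$ is small.

*First stage.* Given the past, a symbol is wrong with probability at most $3\eta$, counting a slip, a training failure and an inner decoding error. By Hoeffding's inequality, more than $4\eta k_1$ symbols are wrong with probability at most $e^{-2\eta^2k_1}\le\eta$. So the tentative decision is correct with probability at least $1-\eta$.

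*A bound on acceptance.* Let $\theta\ge\beta$. Suppose that every test block, except possibly one specified block, passes with conditional probability at most $2e^{-\theta}$ given the past. Take a union bound over the sets of passing blocks. Using $\eta\theta\ge\log4$ and $k\ge1/\eta$, we get
$$P(\text{accept})\le4^ke^{-\theta((1-5\eta)k-1)}\le4^{-k}e^{-(1-8\eta)k\theta}. \tag{8}$$
Since $(1-8\eta)(1-\eta)^2\ge1-10\eta$, the choice of $k$ gives
$$(1-8\eta)k\alpha_{s_*}\ge u,\qquad(1-8\eta)k\beta\ge v'. \tag{9}$$
Also $\beta\le N\log(1/q)$. By Lemma 4(b), under $H_1$ and with slips allowed, a block therefore passes with conditional probability at most
$$e^{-\beta}+(\ell+N)\delta\le2e^{-\beta}. \tag{10}$$

*Cautious rounds.* Under $H_0$, each block fails with conditional probability at most $4\eta$, counting slips, training and Lemma 4(a). By Hoeffding's inequality, a correct decision is rejected with probability at most $e^{-2\eta^2k}\le\eta$. Whatever the past, the round thus stops transmission with probability at least $1-2\eta$.

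By (8)–(10) with $v'=u$, it accepts a wrong message with probability at most $4^{-k}\epsilon\le\epsilon/4$. The expected number of cautious rounds is at most $(1-2\eta)^{-1}\le2$. Together they contribute at most $\epsilon/2$ to $P_e$.

If $u-v\le\sqrt n$, then (4) gives $\Psi(u,u)\le\Psi(u,v)+\sqrt n/C_1^{\rm s}$. The lemma follows from (7) in this case.

*The trusting round.* Now let $u-v>\sqrt n$. Then $\delta<e^{-\sqrt n}$ and $k\ge\sqrt n/(N\tilde C_1)$. For small $\epsilon$ we therefore have
$$L\delta\le\eta,\qquad(1+L)4^{-k}\le\tfrac12.$$

Condition first on the absence of slips in the round. After a successful merge, the true state under $H_j$ is $s^j$ at the start of every test block. By Lemma 4(a) and Hoeffding's inequality, a correct decision is then rejected with probability at most $\eta$. Counting also slips, a first-stage error and a merging failure, the round stops transmission with probability at least $1-4\eta$.

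Still without slips, Lemma 4(b) allows $\theta=\alpha_{s_*}$ in (8). A wrong message is thus accepted with probability at most $4^{-k}\epsilon$.

Next condition on $\Xi_t=1$ for one fixed $t\le L$. The other slip indicators remain i.i.d., and the test blocks occupy fixed positions. So (10) holds for every block that does not contain $t$. By (8) and (9), a wrong message is accepted with conditional probability at most $4^{-k}e^{-v}$.

Since $\delta e^{-v}\le\epsilon$, the error probability of the trusting round is at most
$$4^{-k}\epsilon+L\delta\,4^{-k}e^{-v}\le(1+L)4^{-k}\epsilon\le\epsilon/2.$$
Thus $P_e\le\epsilon$. The cautious rounds are reached with probability at most $4\eta$, so they add $O(\eta n)$ to the expected length. Together with (7) for the target $(u,v)$, this proves the lemma. ∎

## Appendix F: Proof of Lemma 6

Here $o(\cdot)$ refers to $\epsilon,\delta\to0$ with $\eta$ fixed, uniformly in $M$ and in the code. Note that $n\ge u\to\infty$. By (4), we may assume $\mathbb E[T]\le(1/C+1/C_1^{\rm s})n$.

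Let $\Pi_t(w)=P(W=w|\mathcal F_t)$. Following [3], we split the transmission at
$$\tau=T\wedge\min\{t\ge1:\max_w\Pi_t(w)\ge1-\eta\}.$$
Every conditional output probability lies in $[q,1]$, and $\max_w\Pi_{\tau-1}(w)<1-\eta$. Hence
$$1-\Pi_\tau(w)\ge q\eta\quad\text{for all }w. \tag{11}$$

*Step 1: the time before $\tau$.* If $\max_w\Pi_\tau(w)<1-\eta$, then $\tau=T$ and the conditional error probability exceeds $\eta$. This event has probability at most $\epsilon/\eta$. By Fano's inequality,
$$\mathbb E[H(\Pi_\tau)]\le\log2+(\eta+\epsilon/\eta)\log M.$$

Choose $N_1$ so that the normalized maximum in (1) at length $N_1$ is at most $C+\eta$, and $\log(2|\mathcal S|)\le\eta N_1$. Given $\mathcal F_t$, reveal $S_{t+1}$ and whether the next $N_1$ uses contain a slip. The information about $W$ in those uses is then at most
$$\log(2|\mathcal S|)+N_1(C+\eta)+N_1^2\delta\log|\mathcal Y|\le N_1(C+3\eta)$$
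for small $\delta$. Thus $H(\Pi_{jN_1})+jN_1(C+3\eta)$ is a submartingale in $j$. Stop it at $\lceil\tau/N_1\rceil$ and use that $H(\Pi_t)$ is a bounded supermartingale. This gives
$$\log M-\mathbb E[H(\Pi_\tau)]\le(C+3\eta)(\mathbb E[\tau]+N_1).$$
Therefore
$$\mathbb E[\tau]\ge\frac{\log M}C-O(\eta n)-o(n). \tag{12}$$

*Step 2: a competing message.* Given $(W,\mathcal F_\tau)$, and independently of everything else, draw $W'=w'\ne W$ with probability $\Pi_\tau(w')/(1-\Pi_\tau(W))$. By (11),
$$P(W=w,W'=w'|\mathcal F_\tau)\le\frac{\Pi_\tau(w)\Pi_\tau(w')}{q\eta}. \tag{13}$$

Let $B_w(s)=P(S_{\tau+1}=s|W=w,\mathcal F_\tau)$. A slip at time $\tau$ shows that $B_w(s)\ge\kappa\delta$ for all $w,s$. Let $p(w|w',s)$ be the probability of deciding $w$ when the code is continued from the history $\mathcal F_\tau$ with message $w'$ and state $s$. Then
$$P_e=\mathbb E\sum_{w',s}\Pi_\tau(w')B_{w'}(s)\sum_{w\ne w'}p(w|w',s).$$
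With (13), this yields
$$\mathbb E\sum_sB_{W'}(s)\,p(W|W',s)\le\frac\epsilon{q\eta}. \tag{14}$$

*Step 3: the initial configuration.* For each $s$, fix $\zeta(s)\in\mathcal Z$ with first coordinate $s$. This is possible by Lemma 3(a). We define an event $G$, a configuration $Z_{\tau+1}=(S_{\tau+1},f_{\tau+1})$ and numbers $u_i$.

If $u-v\le\sqrt n$, let $G$ be the whole space. Put $Z_{\tau+1}=\zeta(S_{\tau+1})$ and $u_i=v$ for all $i$.

If $u-v>\sqrt n$, put $u_{s_*}=u$ and $u_i=v$ for $i\ne s_*$. Let
$$G=\big\{S_{\tau+1}=\bar S^W_{\tau+1},\ \ B_{W'}(\bar S^{W'}_{\tau+1})\ge\tfrac12\big\}.$$
The first condition fails with probability at most $\delta\mathbb E[\tau]$, the expected number of slips up to $\tau$. By (13), it follows that
$$\mathbb E\big[1-B_{W'}(\bar S^{W'}_{\tau+1})\big]\le\frac{\delta\,\mathbb E[\tau]}{q\eta}.$$
Since $\delta<e^{-\sqrt n}$ and $\mathbb E[\tau]=O(n)$, we get $P(G)=1-o(1)$. On $G$, the pair $(S_{\tau+1},\bar S^{W'}_{\tau+1})$ lies in $\mathcal A$. Using Lemma 3(a), choose $Z_{\tau+1}\in\mathcal Z$ that projects to this pair. Off $G$, put $Z_{\tau+1}=\zeta(S_{\tau+1})$.

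We have $\epsilon e^u=1$, and $\epsilon e^v=\delta$ when $v>0$. So in both cases, whenever $u_i>0$,
$$B_{W'}(f_{\tau+1}(i))\ge\tfrac\kappa2\,\epsilon\,e^{u_i}\quad\text{on }G. \tag{15}$$

*Step 4: change of measure.* For $t>\tau$, let $A_t=(X^0_t,X^1_t)$ be the inputs that the encoder assigns to $W$ and $W'$ given $(Y^{t-1},V)$. Define $Z_t=(S_t,f_t)\in\mathcal Z$ by
$$Z_{t+1}=\begin{cases}\phi(Z_t,A_t,Y_t),&\Xi_t=0,\\ \zeta(S_{t+1}),&\Xi_t=1.\end{cases}$$
In this appendix, set
$$\Lambda_i=\sum_{t=\tau+1}^T\left[\log\frac{Q(Y_t|X^0_t,S_t)}{Q(Y_t|X^1_t,f_t(i))}+\Xi_t\log\frac1\kappa\right].$$
This is integrable, since its increments are bounded and $\mathbb E[T]<\infty$.

Condition on $(\mathcal F_\tau,W,W',S_{\tau+1})$, and weight each step by its factor in $e^{-\Lambda_i}$. Consider a step with $f_t(i)=s$ and $X^1_t=x$. The total weighted probability of $\{Y_t=y,\ f_{t+1}(i)=s'\}$ is at most
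$$Q(y|x,s)\big[(1-\delta)\,1\{s'=g(s,x,y)\}+\delta\kappa\big].$$
This is at most the channel probability (2). By induction, the weighted probability of every output word is at most its probability under message $W'$ from the state $f_{\tau+1}(i)$.

Summing over the words at which the code stops gives $\mathbb E[e^{-\Lambda_i}]\le1$. For the event $F=G\cap\{\hat W=W\}$ it gives
$$\mathbb E[e^{-\Lambda_i}1_F]\le\mathbb E\big[1_G\,p(W|W',f_{\tau+1}(i))\big]\le\frac{2e^{-u_i}}{\kappa q\eta}.$$
The last step uses (14) and (15), and is trivial if $u_i=0$.

By Jensen's inequality, $\mathbb E[\Lambda_i1_F]\ge P(F)\log\big(P(F)/\mathbb E[e^{-\Lambda_i}1_F]\big)$, and likewise for $F^c$. Adding the two bounds and using $P(F)=1-o(1)$, we obtain
$$\mathbb E[\Lambda_i]\ge P(F)\,u_i-\log\frac4{\kappa q\eta}=u_i-o(n). \tag{16}$$

*Step 5: the time after $\tau$.* Take $(\lambda,h)$ for $(u,v)$ from the finite list of Lemma 3(c). Consider the sum of $h(Z_{t+1})-h(Z_t)$ and the time-$t$ increment of $\sum_i\lambda_i\Lambda_i$. By (5), its conditional mean given the past is at most
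$$1+\delta\Big(2\|h\|_\infty+\log\tfrac1\kappa\sum_i\lambda_i\Big)=1+o(1).$$
Summing from $\tau+1$ to $T$ gives
$$\sum_i\lambda_i\mathbb E[\Lambda_i]\le(1+o(1))\,\mathbb E[T-\tau]+2\|h\|_\infty.$$
In both cases of Step 3, $\sum_i\lambda_iu_i\ge\Psi(u,v)-\lambda_{s_*}\sqrt n$. With (16), this gives $\mathbb E[T-\tau]\ge\Psi(u,v)-o(n)$. Adding (12) completes the proof. ∎

## Appendix G: Proof of Theorem 2

Every $(s,f)\in\mathcal Z$ has $f=g_\omega$ for some word $\omega$. An update can only coarsen the partition of $\mathcal S$ into the fibers of $f$. Since the elements of $\mathcal Z$ are reachable from one another, this partition is the same throughout $\mathcal Z$. Applying a word of rank $r$ shows that it has exactly $r$ classes, say $K_1,\dots,K_r$.

The map $f\circ f=g_{\omega\omega}$ takes at least $r$ values, so $f$ is injective on $f(\mathcal S)$. Thus $f(\mathcal S)$ contains exactly one state from each class.

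The reward $d_i$ depends only on the class of $i$, and $\bar d$ is the average of these $r$ rewards. Hence
$$C_1^{\rm s}\le\max_{|\mu|=1}\mu(\bar d). \tag{17}$$

(a) If $r=1$, all the $d_i$ coincide. Then $\Psi(u,v)=\Psi(u,0)=u/\tilde C_1$.

(b) Choose a nonconstant map $\chi:\mathcal S\to\mathcal X$ that is constant on each class. Let $r'\le r-1$ be the largest number of classes that share a value of $\chi$. If $r\le|\mathcal X|$, choose $\chi$ with $r'=1$.

Let $P_0$ be uniform on $\mathcal Y$. Let $P_1$ be positive and so close to a point mass that $D(P_0\|P_1)\ge rD(P_1\|P_0)>0$. Define
$$Q(\cdot|x,s)=\begin{cases}P_1,&x=\chi(s),\\P_0,&x\ne\chi(s).\end{cases}$$
A transmitter that knows the state can select either law at every use. So $C>0$ and $\tilde C_1=D(P_0\|P_1)$.

For any $x^1$, at most $r'$ states of $f(\mathcal S)$ have the law $P_1$. Therefore
$$r\bar d\le\max\{r'D(P_0\|P_1),\ rD(P_1\|P_0)\}=r'\tilde C_1.$$
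By (17), $C_1^{\rm s}\le(r'/r)\tilde C_1<\tilde C_1$.

(c) If $r>|\mathcal X|$, two states of $f(\mathcal S)$ have the same reset input, and one more letter merges them. This contradicts the definition of $r$. Hence $r\le|\mathcal X|$.

Write a configuration as $(s;b_1,\dots,b_r)$, where $b_j$ is the value of $f$ on $K_j$. Permutations of the last $r$ coordinates commute with $\phi$, so they map minimal closed sets to minimal closed sets. Distinct minimal closed sets are disjoint. A permutation that maps one element of $\mathcal Z$ into $\mathcal Z$ therefore preserves $\mathcal Z$. Let $\Gamma$ be the group of permutations that preserve $\mathcal Z$. We show that it is transitive.

Let $z=(s;b_1,\dots,b_r)\in\mathcal Z$ be reached from $z_*$ by $(\mathbf x^0,\mathbf x^1,\mathbf y)$, and put $B=\{b_1,\dots,b_r\}$. By the reset property and (A2), there is an output word $\mathbf y'$ along which every state can be driven to $s_*$ by suitable inputs. Let $\omega$ be the word $(\mathbf 0,\mathbf y')$ followed by $(\mathbf x^1,\mathbf y)$. Then $g_\omega(\mathcal S)\subseteq B$, and equality holds because $r$ is minimal.

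Given $j$ and $j'$, use (A2) to choose $\omega'$ with $g_\omega(g_{\omega'}(b_j))=b_{j'}$. The word $\omega'\omega$ maps $B$ into $B$. It does so injectively, again because $r$ is minimal. Along its outputs, the inputs $x^0$ can bring the first coordinate to $s_*$ at the end of $\mathbf y'$, and then to $s$ by $\mathbf x^0$. So $\mathcal Z$ contains a permuted copy of $z$ with $b_{j'}$ in position $j$. This proves transitivity.

Each element of $\Gamma$ preserves $P(z'|z,a)$ and so maps flows to flows. Averaging a flow $\mu$ over $\Gamma$ gives a flow of the same mass in which every track earns $\mu(\bar d)$. Hence equality holds in (17), which identifies $C_1^{\rm s}$ with the optimal average reward for (6).

Finally, $\bar d\ge d_{s_*}/r$ gives $C_1^{\rm s}\ge\tilde C_1/r$. For $r\ge2$, the kernel of part (b) with $r'=1$ attains this bound. For $r=1$, equality is part (a). ∎
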